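# A sharp rule for checking a sampling box from marginal histograms

Claude

*Autonomous unpublished manuscript*

Several sampling algorithms truncate a density to a box and accept the box if no marginal histogram looks cut off. We ask what this check can guarantee. For each marginal of the truncated density, divide the larger of its two end heights by its peak height, and let $S$ be the sum of these ratios. We prove that, for a log-concave target with $S<1$, the mass outside the box is at most $KS/(1-S)$ times the mass inside. The constant $K$ is not explicit, but it does not depend on the dimension or the target. The target need not be known to be integrable. In every dimension the threshold $1$ is exact and the bound is optimal up to the value of $K$.

**Key words:** Direct Monte Carlo sampling, significant region, truncation, log-concave density, improper posterior, isoperimetry.

## 1 Introduction

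Direct sampling from a density known up to a constant often starts by confining it to a bounded region. Wang and Fu (2007), extending the algorithm of Fu and Wang (2002), choose this region by visualization. They sample inside a box, draw the marginal histograms and adjust the box. They argue that a box which is too small will reveal itself through histograms that are cut off. Their convergence theorem assumes that the box contains the whole support, so it does not address this argument. The same check appears in Choudalakis (2012), and Cole et al (2021) truncate where a marginal falls below a fraction of its peak.

The check is less obvious than it seems. Each histogram has been shaped by the truncation in all the other coordinates. We shall see that every marginal can end at $1/d$ of its peak, in dimension $d$, while the box misses an infinite mass. Some shape assumption is also needed, since a remote mode leaves no trace inside the box. We assume log-concavity, which holds, for example, for logistic and Poisson regression posteriors under flat or normal priors.

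Two existing results are close to the question. The dilation inequality of Lovász and Simonovits (1993), developed by Nazarov, Sodin and Volberg (2003) and Tsuji (2023), bounds the missing mass with explicit constants. It compares the ends of a marginal with its *average* height over the side of the box, which can be smaller than the peak by an arbitrary factor. The isoperimetric conjecture of Kannan, Lovász and Simonovits (1995), recently proved by Bizeul, Klartag and Lehec (2026), gives a bound involving the covariance of the *untruncated* target, which the histograms do not show. Its unspecified constant also does not locate a threshold. We use this theorem, together with the slicing theorem of Klartag and Lehec (2025), to obtain the exact threshold and the optimal order in terms of the visible ratios alone. We know of no earlier result of this kind.

Section 2 defines the ratios, and Section 3 gives the theorem and examples of its sharpness. Section 4 treats histograms computed from a sample. Section 5 contains the discussion, and the theorem is proved in the Appendix.

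## 2 The Truncated Density

Let $f:\mathbb R^d\to[0,\infty)$ be upper semicontinuous and log-concave, with finite or infinite integral. Let $B=\prod_{i=1}^d[a_i,b_i]$ be a bounded box with $\int_Bf>0$. The *area* of a subset of a coordinate hyperplane will mean the $(d-1)$-dimensional integral of $f$ over it. Let $g_i(t)$ be the area of $B\cap\{x_i=t\}$. Up to a constant, $g_i$ is the $i$th marginal of the truncated density. Put

$$\varepsilon_i=\frac{\max\{g_i(a_i),g_i(b_i)\}}{\max_t g_i(t)},\qquad S=\sum_{i=1}^d\varepsilon_i .$$

These numbers do not depend on the normalization of $f$ or on the units of the coordinates.

For comparison, suppose that $f$ is a probability density and $p=\int_Bf<1$. Differentiating the dilation inequality gives

$$(1-p)\log\frac1{1-p}\le\sum_{i=1}^d(b_i-a_i)\{g_i(a_i)+g_i(b_i)\}.$$

Here the ends are weighted by the side lengths. Extending the box into an empty region therefore weakens this bound, whereas it leaves $S$ unchanged.

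## 3 The Stopping Rule

The rule is to accept the box when $S$ is small. Its guarantee is as follows.

**Theorem 1** *There is a universal constant $K$ such that, for every $d$ and every log-concave $f$ and box $B$ as in Section 2 with $S<1$,*

$$\int_{\mathbb R^d\setminus B}f\;\le\;K\,\frac{S}{1-S}\int_Bf. \tag{3.1}$$

*In particular, $S<1$ implies that $f$ is integrable.*

The idea is that mass which crosses the peak section of a marginal, and continues far beyond the box, must leave through the faces. If it moved by a translation, conservation of mass would force $S\ge1$. The proof controls the departure from a translation independently of $d$.

Two examples show that the statement is sharp in every dimension.

**Example 1** Let $f$ be the indicator of $\{\max_ix_i-\min_ix_i\le1\}$ and let $B=[-1,1]^d$. All sections $\{x_i=t\}$ of the support have the same area. The section at $t=0$ lies in $B$. A point of the section at $t=1$ lies in $B$ exactly when $x_i$ is its largest coordinate, which by symmetry accounts for a fraction $1/d$ of the area. The same holds at $t=-1$. Thus $\varepsilon_i=1/d$ and $S=1$, while $\int f=\infty$. Restricting $f$ to a much larger box gives proper targets with $S=1$ and arbitrarily small coverage.

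**Example 2** Let $f$ be the density of $(Z+\tau G_1,\dots,Z+\tau G_d)$, where $Z$ has density $e^{-|z|}/2$, the $G_i$ are standard normal, and all are independent. Let $B=[-b,b]^d$. As $\tau\to0$,

$$\max g_i\to\frac12,\qquad g_i(\pm b)\to\frac{e^{-b}}{2d},\qquad \int_Bf\to1-e^{-b}.$$

Hence $S\to e^{-b}$, and the ratio of missing to captured mass tends to $e^{-b}/(1-e^{-b})$. So $K\ge1$, and (3.1) has the right order throughout $0<S<1$.

## 4 Sampled Histograms

Suppose that $m$ independent points are drawn exactly from the truncated density, and that each side of $B$ is divided into $k$ equal bins. For each coordinate, divide the larger end count by the largest count. Let $\hat S$ be the sum of these ratios.

**Corollary 1** *Let $f$ and $B$ be as in Section 2, let $0<\gamma<1$ and put $S^*=(1+\gamma)\hat S+\gamma$. With probability at least $1-(dk+1)e^{-m\gamma^2/(3dk)}$, either $S^*\ge1$ or (3.1) holds with $S^*$ in place of $S$.*

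*Proof.* Binning cannot decrease $\varepsilon_i$. This is clear at the right end if the average of $g_i$ over the last bin is at least $g_i(b_i)$. Otherwise $g_i(t)<g_i(b_i)$ at the left endpoint $t$ of that bin. Log-concavity then gives $g_i\le g_i(t)$ before $t$ and $g_i\ge g_i(t)$ after it, so the last bar is the tallest. The left end is similar.

Let $\pi_i\ge1/k$ be the largest bin probability in coordinate $i$. By Chernoff's bound, all counts in each coordinate $i$ are at most $(1+\gamma)m\pi_i$, except with total probability $dk\,e^{-m\gamma^2/(3k)}$. For one draw, let $V$ be the sum of $1/\pi_i$ over those $i$ for which it falls in the more probable end bin. Then $0\le V\le dk$ and $\mathbb EV\ge S$. The sample mean $\bar V$ is at least $\min(S,1)-\gamma$, except with probability $e^{-m\gamma^2/(2dk)}$. Outside these events $\bar V\le(1+\gamma)\hat S$, so $\min(S,1)\le S^*$. ∎

## 5 Conclusions and Discussion

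For log-concave targets, the visual check is valid provided that the end-to-peak ratios are added over the coordinates. A sum below one proves that the target is proper and gives a dimension-free coverage bound. No fixed positive tolerance, applied to each histogram separately, does so in all dimensions.

The use of deep results on log-concave measures is to be expected, because Theorem 1 itself implies one. Let $X$ have a positive continuous log-concave density with $\operatorname{Var}X_i\le1$, and put $F(s)=P(\max_iX_i\le s)$. If $F(s)\ge1/2$, the conditional variances on $(-\infty,s]^d$ are at most $2$, so the peaks are bounded below. Applying (3.1) to $[-n,s]^d$ and letting $n\to\infty$ gives $F'\ge c(1-F)$ from the median onwards, with $c$ universal. Since $F$ is log-concave, both tails decay exponentially, and $\operatorname{Var}\max_iX_i$ is universally bounded. Approximating the Euclidean norm by maxima of linear functions, with a little normal noise added, yields the thin-shell bound $\operatorname{Var}|Y|\le C$ for isotropic log-concave $Y$.

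We have not determined $K$, and we do not know whether $K=1$. That value would give the Bonferroni-type bound $\int_Bf\ge(1-S)\int f$. The theorem does not cover multimodal mixture posteriors, and Corollary 1 does not include the discretization error of an approximate sampler.

## A Proof of Theorem 1

The letters $c,C$ denote positive universal constants. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Isotropic means centered with identity covariance.

### A.1 Preliminaries

We use the following known facts. For (F2), see Lovász and Vempala (2007) and Brazitikos et al (2014).

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** Let a real variable $U$ have log-concave density $p$ and standard deviation $\sigma$. Then $c/\sigma\le\max p\le1/\sigma$ and $p(t)\lesssim\sigma^{-1}e^{-c|t-\mathbb EU|/\sigma}$. At the $\tau$-quantile, $p\ge\min(\tau,1-\tau)\max p$. Also $\|U\|_2\lesssim\mathbb E|U|$ and $P(|U|<s\mathbb E|U|)\lesssim s$. An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|z|}$.

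**(F3)** Under an isotropic log-concave law, every 1-Lipschitz function has variance at most $C$, and every Borel set $A$ has boundary measure at least $c\min\{P(A),1-P(A)\}$ (Bizeul, Klartag and Lehec 2026; see Milman 2009 for the equivalence of the two forms).

**(F4)** A probability density on $\mathbb R^n$ with covariance $\Sigma$ has supremum at least $(2\pi e)^{-n/2}(\det\Sigma)^{-1/2}$, because the normal law maximizes entropy. If it is log-concave, its supremum is at most $C^n(\det\Sigma)^{-1/2}$ (Klartag and Lehec 2025).

By the small-ball bound in (F2), if $U,V$ are linear functions of a log-concave vector and $P(\Omega)\gtrsim1$, then

$$\mathbb E[\min(|U|,|V|)\mid\Omega]\gtrsim\min(\mathbb E|U|,\mathbb E|V|).\tag{A.1}$$

We may assume that $f$ is positive and continuous. Indeed, $f_n(x)=\sup_yf(y)e^{-n|x-y|}$ has these properties for large $n$, is log-concave, and decreases to $f$. Its integrals over $B$ and over the faces converge to those of $f$, and its peaks are no smaller. Hence $\limsup S(f_n)\le S(f)$.

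We may also assume that $f$ is integrable, by multiplying it by $e^{-\tau\operatorname{dist}(x,B)^2}$ and letting $\tau\to0$. If $d=1$, we add an independent normal coordinate on an arbitrarily long interval, so we take $d\ge2$.

Normalize $\int_Bf=1$. Translate and rescale the coordinates so that each $g_i$ attains its maximum at $0$ and $g_i(0)=1$. Then $a_i<0<b_i$, and both faces in direction $i$ have area at most $\varepsilon_i$. Put $R=\int f$, let $X$ have density $f/R$, and define

$$\sigma_j=\operatorname{sd}X_j,\qquad D_j=2+\log(R/\sigma_j),\qquad q_j=\int_{B\cap\{x_j\ge0\}}f.$$

By (F2), every hyperplane $\{x_j=t\}$ has area at most $R/\sigma_j$. In particular $D_j\ge2$. The section $B\cap\{x_j=0\}$ has area one, so $f$ is a probability density on it. Let $\|\cdot\|_{(j)}$ be the corresponding $L^2$ norm, and let $p_{ji}$ be the probability of $\{x_i\ge0\}$ on this section.

**Lemma 1** *For $i\ne j$ we have $\|x_i\|_{(j)}\lesssim1$. If $p_{ji}\ge2/5$, then $\|x_i\|_{(j)}+\|x_j\|_{(i)}\lesssim q_i$.*

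*Proof.* Under the truncated law, $x_i$ and $x_j$ have standard deviations of order one. Put this pair in isotropic position, with density $p(z)$. Up to factors of order one, $x_i$ and $x_j$ are the signed distances from two lines $\Lambda_i,\Lambda_j$, and the integral of $p$ along each line is of order one. The normalized density on each line is therefore at most $Ce^{-c|z|}$, which gives the first claim. By (F2), the segment of each line between its $1/5$ and $4/5$ quantiles has length $\gtrsim1$, lies within distance $C$ of the origin, and has $p\gtrsim1$ on it.

Let $\theta$ be the acute angle between the lines, and order $\Lambda_j$ by $x_i$. If $p_{ji}\ge2/5$, its $3/5$ quantile has $x_i\ge0$. Hence its $4/5$ quantile $z^*$ lies at distance $h\gtrsim\sin\theta$ from $\Lambda_i$. The triangle spanned by $z^*$ and the segment of $\Lambda_i$ lies in $\{x_i\ge0\}$, has Lebesgue measure $\gtrsim h$, and has $p\gtrsim1$ on it. Thus $q_i\gtrsim h$. A point $z$ of either line is within $h+|z-z^*|\sin\theta$ of the other line, which proves the second claim. ∎

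The next lemma applies a variance bound to an interpolation in one extra dimension, an idea taken from Eldan and Klartag (2014).

**Lemma 2** *Let $G(\theta,\xi)$ be a bounded, compactly supported log-concave function on $[0,1]\times\mathbb R^n$ with $1\le\int G(\theta,\xi)\,d\xi\le e^4$ for all $\theta$. Let $w_1,\dots,w_m$ be nonconstant affine functions of $\xi$ which are nonpositive wherever $G(0,\xi)>0$. Let $\varsigma_l$ be the standard deviation of $w_l$ under the law proportional to $G$. Then, for some $\theta\ge1/2$, at least half of the mass of $G(\theta,\cdot)$ lies in $\{w_l\le C\varsigma_l\text{ for all }l\}$.*

*Proof.* The function $\varphi=\max_lw_l/\varsigma_l$ is convex, and it is 1-Lipschitz when $\xi$ is put in isotropic position. Let $M$ be its mean. By (F3), there is a universal $\lambda$ with $P(|\varphi-M|\ge\lambda)<e^{-4}/8$. Since $P(\theta\ge1/2)\ge e^{-4}/2$, some section $\theta_1\ge1/2$ has at least half of its mass in $\{\varphi\le M+\lambda\}$. It remains to show that $M\le3\lambda$.

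The function $(\theta,y)\mapsto\int_{\varphi\le y}G(\theta,\xi)\,d\xi$ is log-concave. It is at least $1/2$ at both $(0,0)$ and $(\theta_1,M+\lambda)$. If $M>3\lambda$, it is therefore at least $1/2$ at $(\theta,(M+\lambda)/2)$ for all $\theta\le1/4$. This gives $P(\varphi\le M-\lambda)\ge e^{-4}/8$, a contradiction. ∎

### A.2 Flow through a sub-box

Fix $j$ and a box $Q\subset B$ whose lower face in direction $j$ lies in $H=\{x_j=0\}$. Call this face the *base*, and assume that its area $\alpha$ is at least $1/2$. Put $q=\int_Qf$ and $D=D_j$.

Let $F$ range over the other faces of $Q$, and let $e_F>0$ be the area of $F$. Let $u_F(x)=\pm x_l$ be its outward coordinate, and $u_F^*$ the value of $u_F$ on $F$. Choose any $\omega,\rho$ with

$$\omega\ge\sum_Fe_F\|u_F\|_{\rm base},\qquad \rho\ge\sum_Fe_F\min_{t}\operatorname{sd}\{u_F(X)-tX_j\},$$

where $\|\cdot\|_{\rm base}$ is the $L^2$ norm under the normalized restriction of $f$ to the base.

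**Proposition 1** *With $\beta=D/\{5+\log(1+\rho/\omega)\}$,*

$$\mathbb E\Big(\alpha X_j-\sum_Fe_Fu_F(X)+q\beta\Big)^+\lesssim\omega\sqrt D+q .$$

We first prove two lemmas.

**Lemma 3** *Let $A(h,z)$ be the area of $\{x_j=h,\ u_F\le u_F^*+z_F\text{ for all }F\}$. Then, for all real $h$ and $z_F$,*

$$q\log A(h,z)\le\sum_Fe_Fz_F-\alpha h+q\log4.$$

*Proof.* By (F1), both $A$ and $M(h,z)=\int_h^\infty A(s,z)\,ds$ are log-concave. At the origin, $M$ has value $q$ and gradient $(-\alpha,(e_F))$. Hence

$$M(h/2,z/2)\le q\exp\Big\{\Big(\sum_F e_Fz_F-\alpha h\Big)\Big/2q\Big\}.$$

On the other hand $A(s,0)\le1$, so

$$M(h/2,z/2)=\frac12\int_0^\infty A\Big(\frac{h+s}2,\frac z2\Big)ds\ge\frac12\sqrt{A(h,z)}\int_0^\infty\!\sqrt{A(s,0)}\,ds\ge\frac q2\sqrt{A(h,z)}.$$

Comparing the two bounds proves the lemma. ∎

Let $x^0$ be the mean of the base and let $v=\operatorname{Cov}(X,X_j)/\sigma_j^2$. Write $x=x^0+tv+\xi$ with $t=x_j$ and $\xi\in H$, and write $f(t,\xi)$ for $f(x)$. Define

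$$\ell(t,\xi)=\alpha t-\sum_Fe_Fu_F(tv+\xi),\qquad N(\xi)=\sum_Fe_F|u_F(\xi)|.$$

Then $N$ is a norm on $H$, and its mean on the base is at most $\omega$. The function $\ell$ differs from $\alpha x_j-\sum e_Fu_F(x)$ by at most $\omega$.

**Lemma 4** *Suppose that $r\ge2\omega$ and $\int_{N(\xi)\le r}f(t,y+\xi)\,d\xi\ge a>0$. Put $D'=D+(\log a)^-$. Then*

$$\ell(t,y)+q\log a\le C(r\sqrt{D'}+q).$$

*Proof.* For $0\le s\le1$ and $z_F\ge0$, let

$$\Phi(s,z)=\log\int_Hf(st,sy+\xi)\,\mathbf 1\{N(\xi)\le r,\ u_F(x^0+\xi)\le u_F^*+z_F\text{ for all }F\}\,d\xi .$$

This function is continuous, concave and at most $D$. Markov's inequality gives $\Phi(0,0)\ge-\log4$, and $\Phi(1,z)\ge\log a$ for large $z$. Lemma 3 gives

$$q\Phi(s,z)\le\sum_Fe_Fz_F-s\ell(t,y)+q\log4.\tag{A.2}$$

Put $\Lambda=2(D'+4)$, and for $w\ge0$ let

$$\psi(w)=\max\Big\{\Phi(s,z)+\Lambda s:\ \sum_Fe_Fz_F\le rw\Big\}.$$

The function $\psi$ is concave, nondecreasing and eventually constant. Moreover $\psi(\infty)\ge\log a+\Lambda$ and $\psi(\infty)-\psi(0)\lesssim D'$.

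We claim that there is a universal $C_1$ with the following property. If $\psi$ exceeds its chord on $[w_0,w_1]$ by at most $4$, then

$$\psi(w_0+C_1)\ge\tfrac12\{\psi(w_0)+\psi(w_1)\}-1.\tag{A.3}$$

To see this, join maximizers for $w_0$ and $w_1$ by a segment $(s_\theta,z_\theta)$. Let $G(\theta,\xi)$ be the integrand of $\Phi(s_\theta,z_\theta)$ multiplied by

$$\exp\{\Lambda s_\theta-(1-\theta)\psi(w_0)-\theta\psi(w_1)\}.$$

Its section integrals lie in $[1,e^4]$. Apply Lemma 2 to the functions $u_F(x^0+\xi)-u_F^*-z_{0,F}$, omitting the face opposite the base, whose constraint is void. Since $N\le r$ on the support of $G$, (F2) gives $\sum e_F\varsigma_F\lesssim r$. For the resulting $\theta\ge1/2$, the pair $(s_\theta,z_0+C\varsigma)$ is admissible for $\psi(w_0+C_1)$ and loses at most $\log2$. This proves (A.3).

Let $\psi'$ be the right derivative, and suppose that $w>0$ and $\psi(w)\le\psi(\infty)-4$. Apply (A.3) on the interval starting at $w$ over which $\psi$ increases by $4$. It gives $\psi'(w)\ge1/C_1$. Put $b=6C_1$. If $\psi'(w)-\psi'(w+b)\le1/b$, then (A.3) applies on $[w,w+b]$ and gives

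$$C_1\psi'(w)\ge\tfrac12\{b\psi'(w)-1\}-1.$$

This means $C_1\psi'(w)\le3/4$, which is impossible. So $\psi'$ drops by more than $1/b$ on $[w,w+b]$.

Consequently, if $\psi(nb)\le\psi(\infty)-4$, then $\psi'(lb)\ge(n+1-l)/b$ for $1\le l\le n$. Hence $n^2/2\le\psi(nb)-\psi(0)\lesssim D'$. There is therefore a pair $(s,z)$ with

$$\sum_Fe_Fz_F\lesssim r\sqrt{D'},\qquad \Phi(s,z)\ge\log a+\Lambda(1-s)-4.$$

Since $\Phi\le D$, we have $s\ge1/2$. Since $\Lambda\ge-\log a$, we have $\Phi(s,z)\ge s\log a-4$. Substitute this in (A.2) and divide by $s$. ∎

*Proof of Proposition 1.* Choose linear coordinates in $H$ which make the base isotropic, absorbing the Jacobian in $f$. Every centered vector $\zeta$ in $H$ with covariance at most $r^2I$ then satisfies $\|N(\zeta)\|_2\le r\omega$. Let $(T,\Xi)$ be the coordinates of $X$. By the choice of $v$, they are uncorrelated and $\mathbb EN(\Xi-\mathbb E\Xi)\le\rho$.

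Let $r_0\ge1$ be a universal constant chosen below. Let $\lambda_1^2,\dots,\lambda_k^2$ be the eigenvalues of $\operatorname{Cov}\Xi$ exceeding $r_0^2$, and let $\Pi$ be the orthogonal projection onto the span $H_1$ of their eigenvectors. The case $k=0$ is allowed. Define

$$K_0=\{y\in H_1:N(y)\le r_0\omega\},\qquad I(t,y)=\int_Hf(t,\xi)\mathbf 1\{y-\Pi\xi\in K_0\}\,d\xi .$$

The function $I$ is log-concave on $\mathbb R\times H_1$. We bound its maximum $I^*$ in two ways.

First, the isotropic base and the lower bound in (F4) show that the density of $(T,\Pi\Xi)$ somewhere exceeds $c^{k+1}/R$. The upper bound in (F4) then gives

$$\frac R{\sigma_j\lambda_1\cdots\lambda_k}\ge c^{k+1}.$$

By Markov's inequality, $K_0$ contains at least $11/12$ of the cube $[-r_0/2,r_0/2]^k$. Let $U_0$ be uniform on their intersection and independent of $X$. The vector $(T,\Pi\Xi+U_0)$ has density at most $2I^*/(Rr_0^k)$ and covariance at most $\operatorname{diag}(\sigma_j^2,2\lambda_1^2,\dots,2\lambda_k^2)$. By (F4) again, $I^*\ge c^{2k+2}r_0^k$. Choose $r_0$ so that $I^*\gtrsim(4e)^k$.

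Second, with probability at least $1/2$ we have both $|T-\mathbb ET|\le2\sigma_j$ and $N(\Pi(\Xi-\mathbb E\Xi))\le4(\rho+r_0\omega)$. A ball of this radius in $H_1$ is covered by at most $(9+8\rho/\omega)^k$ translates of $K_0$. Hence $I^*\ge R/\{8\sigma_j(9+8\rho/\omega)^k\}$. Together the two bounds give

$$\log I^*-(k+1)\log4\ge\max\{k,\ D-k\log(36+32\rho/\omega)\}-C\ge\beta-C.\tag{A.4}$$

Now let $U$ be uniform on $K_0$ and independent of $X$, and put $Y=\Pi\Xi+U$. The density of $(T,Y)$ is proportional to $I$. If $z^*$ maximizes $I$, integrating $I((z+z^*)/2)\ge\sqrt{I(z)I^*}$ shows that

$$\mathbb E\sqrt{I^*/I(T,Y)}\le2^{k+1}.$$

By (A.4), the variable $Z=\{\beta-\log I(T,Y)\}^+$ satisfies $\mathbb EZ\lesssim1$.

Put $Y'=Y+\mathbb E\Xi-\Pi\mathbb E\Xi$ and $\Delta=N(\Xi-Y')$, so that $\|\Delta\|_2\le2r_0\omega$. Given $(T,Y)$, the density of $\Xi$ is proportional to the integrand of $I(T,Y)$. By Markov's inequality, Lemma 4 applies at $(T,Y')$ with

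$$r=2\omega+2\mathbb E[\Delta\mid T,Y],\qquad a=I(T,Y)/2.$$

Since $\ell(T,\Xi)\le\ell(T,Y')+\Delta$, we obtain

$$\ell(T,\Xi)+q\beta\le Cr\sqrt{D+Z+1}+\Delta+qZ+Cq.$$

Take expectations of the positive parts and use the Cauchy–Schwarz inequality. ∎

### A.3 Completion of the proof

Put $W=\sum_i\varepsilon_i|X_i|$ and $L=\max_j\mathbb E|X_j|$. Number the coordinates so that $L=\mathbb E|X_1|$, and from now on write $D=D_1$.

We have $g_j(0)=1$, and $g_j\ge1/4$ on its interquartile interval, which has length at least $1/2$. So $g_j\ge1/4$ at some point whose distance from $\mathbb EX_j$ is $\gtrsim1+|\mathbb EX_j|$. The density of $X_j$ is at least $g_j/R$, and (F2) yields

$$\sigma_j\lesssim\mathbb E|X_j|,\qquad 1+\mathbb E|X_j|\lesssim\sigma_jD_j .$$

It follows that

$$R\lesssim e^DL,\qquad D_j\lesssim1+\log R,\qquad D_j\asymp D\ \text{ if }\ \mathbb E|X_j|\ge L/2.\tag{A.5}$$

Apply Proposition 1 to the two halves into which $\{x_j=0\}$ cuts $B$, reflecting $x_j$ for the lower half. Here $\alpha=1$ and $|\sum e_Fu_F(X)|\le W$. By Lemma 1 we may take $\omega=C$ and $\rho=CL$. This gives

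$$\mathbb E(|X_j|-W)^+\lesssim\sqrt{D_j}.\tag{A.6}$$

One of the halves has $q\ge1/2$. Using that half with $j=1$ gives

$$D/\log(2+L)\lesssim\sqrt D+L.\tag{A.7}$$

The main task is to show that $D\lesssim1$. Suppose instead that $D\to\infty$ along a sequence of examples with $S<1$, of arbitrary dimensions. All limits below refer to this sequence and are uniform in the coordinate indices, and we consider only sufficiently late examples. By (A.7), $L\gtrsim D/\log D$. Hence (A.5) gives $\sqrt{D_j}=o(L)$.

**1. Most coordinates move together.** Since $\mathbb EW\le SL$, (A.6) with $j=1$ gives $S\to1$ and $\mathbb E\big|W-|X_1|\big|=o(L)$. Using (A.6) for general $j$,

$$\mathbb E(|X_j|-|X_1|)^+=o(L).\tag{A.8}$$

Also $\sum_j\varepsilon_j\mathbb E(|X_1|-|X_j|)=SL-\mathbb EW=o(L)$. Therefore $\sum_j\varepsilon_j\mathbb E\big||X_j|-|X_1|\big|=o(L)$.

Reflect coordinates so that $\mathbb EX_1^+\ge L/2$ and $\mathbb E|X_j-X_1|\le\mathbb E|X_j+X_1|$ for all $j$. Since $\big||a|-|b|\big|=\min(|a-b|,|a+b|)$, (A.1) gives $\sum_j\varepsilon_j\mathbb E|X_j-X_1|=o(L)$.

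Let $\eta>0$ be a small universal constant. The constants below do not depend on $\eta$ until it is fixed in Step 3. Define

$$J=\{j:\mathbb E|X_j-X_1|\le\eta L\},\qquad\kappa=\sum_{j\notin J}\varepsilon_j,\qquad\bar X=\frac{\sum_{j\in J}\varepsilon_jX_j}{\sum_{j\in J}\varepsilon_j}.$$

Then $\kappa\to0$ and $\mathbb E|\bar X-X_1|=o(L)$. Since $\mathbb E\bar X^+\ge L/2-o(L)$ and $\|\bar X\|_2\lesssim L$, the event $\Omega=\{\bar X\ge L/4\}$ has probability $\gtrsim1$. Write $\mathbb E'$ for expectation given $\Omega$, so that $\mathbb E'\bar X\asymp L$. By (A.1) and (A.8),

$$\begin{aligned}&\mathbb E'|X_j-\bar X|\lesssim\eta L&&(j\in J),\\ &\mathbb E'(|X_j|-\bar X)^+=o(L),\quad\mathbb E'(\bar X-|X_j|)\gtrsim\eta L&&(j\notin J).\end{aligned}\tag{A.9}$$

**2. Their peak sections are close.** Let $i,j\in J$ be distinct. Take $Q=B\cap\{x_j\ge0\}$, or take $Q=B\cap\{x_j\ge0,\ x_i\le0\}$ if its base has area at least $1/2$. By Lemma 1, Proposition 1 applies with $\omega=C$ and gives

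$$\alpha\,\mathbb E'X_j\le\sum_Fe_F\,\mathbb E'u_F(X)^++o(L).$$

By (A.9), the lower faces in directions from $J$ and all faces in the other directions contribute at most $C\eta L$. For an upper face in a direction from $J$, we have $\mathbb E'u_F(X)^+\le\mathbb E'\bar X+C\eta L$. Thus the upper faces of $Q$ in directions from $J$ have total area at least $\alpha-C\eta$.

The upper faces of $B$ in directions from $J$ have total area less than $1$. The first choice of $Q$, with $i$ in place of $j$, shows that at most $C\eta$ of this area lies in $\{x_i\le0\}$.

If $p_{ji}\le1/2$, the second choice of $Q$ is available, with $\alpha=1-p_{ji}$. Its upper face in direction $i$ has area $p_{ij}$, and its other upper faces are parts of those of $B$ lying in $\{x_i\le0\}$. Hence $p_{ij}\ge1/2-C\eta\ge2/5$. So one of $p_{ij},p_{ji}$ is always at least $2/5$, and Lemma 1 gives

$$\|x_i\|_{(j)}\lesssim q_i+q_j\qquad(i,j\in J).\tag{A.10}$$

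**3. The contradiction.** Put

$$\bar q=\sum_{j\in J}\varepsilon_jq_j>0,\qquad\delta=\sum_{j\in J}\varepsilon_j\mathbb E|X_j-\bar X|.$$

For $j\in J$, (A.10) and Lemma 1 allow us to apply Proposition 1 to $B\cap\{x_j\ge0\}$ with

$$\omega_j=C(q_j+\bar q+\kappa),\qquad\rho_j=C(\mathbb E|X_j-\bar X|+\delta+\kappa L).$$

Let $\beta_j$ be the corresponding value of $\beta$. Since $D_j\asymp D$ by (A.5),

$$\mathbb E'(X_j-W+q_j\beta_j)^+\lesssim\sqrt D\,(q_j+\bar q+\kappa).\tag{A.11}$$

On $\Omega$ we have $X_i^-\le(X_i-\bar X)^2/L$. By (F2), it follows that $\mathbb E'X_i^-\lesssim\eta\,\mathbb E|X_i-\bar X|$ for $i\in J$. Since $S<1$, we also have on $\Omega$

$$W-\bar X\le2\sum_{i\in J}\varepsilon_iX_i^-+\sum_{i\notin J}\varepsilon_i(|X_i|-\bar X).$$

With (A.9), this yields

$$\mathbb E'(W-\bar X)^+\le C\eta\delta+o(L)\kappa,\qquad\mathbb E'(W-\bar X)\le C\eta\delta-c\eta\kappa L.\tag{A.12}$$

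Because $\sum_{J}\varepsilon_j(X_j-\bar X)=0$, (A.1), (A.11) and (A.12) give

$$\delta\lesssim\sum_{j\in J}\varepsilon_j\mathbb E'(X_j-\bar X)^+\lesssim\eta\delta+\sqrt D\,\bar q+o(L)\kappa .$$

Now fix $\eta$ small enough to absorb the first term, so that $\delta\lesssim\sqrt D\,\bar q+o(L)\kappa$. Next drop the positive part in (A.11), sum with weights $\varepsilon_j$, and use the second bound in (A.12). The negative term there absorbs the terms $o(L)\kappa$, and we obtain

$$\sum_{j\in J}\varepsilon_jq_j\beta_j+\kappa L\lesssim\sqrt D\,\bar q.\tag{A.13}$$

In particular, $\sum_J\varepsilon_j\rho_j\lesssim\delta+\kappa L\lesssim\sqrt D\,\bar q$. The indices with $\rho_j>Dq_j$ therefore contribute at most $C\bar q/\sqrt D$ to $\bar q$. For all other indices, $\beta_j\gtrsim D/\log D$. Thus (A.13) gives $D/\log D\lesssim\sqrt D$, which is impossible. This proves that $D\lesssim1$.

**4. The bound.** Now (A.6) with $j=1$ gives $(1-S)L\lesssim1$, and (A.5) gives

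$$R\lesssim L\lesssim\frac1{1-S}.$$

This proves (3.1) for $S\ge1/2$. If $S<1/2$, then $R$ and all the $\sigma_j$ are bounded by a universal constant. Put $X$ in isotropic position. The image of $B$ then has probability $1/R$ and boundary measure

$$\frac1R\sum_j\sigma_j\{g_j(a_j)+g_j(b_j)\}\lesssim \frac SR.$$

By (F3), $\min(1,R-1)\lesssim S$. Since $R$ is bounded, $R-1\lesssim S$, which proves (3.1). ∎
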